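\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

{\LARGE \noindent Data efficiency of learned encoders: optimal rates for the generalized symmetric information bottleneck\par}

\bigskip
{\bf \noindent Keywords:} Symmetric Information Bottleneck, Dimensionality Reduction, Data Efficiency, Error Bounds, Minimax Rates
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
Martini and Nemenman bounded the error in estimating the loss of the Generalized Symmetric Information Bottleneck (GSIB) when the encoders are fixed before the data are seen. We treat encoders learned from the data, and find the best possible excess loss up to a constant factor. For $N$ samples from a distribution $p(x,y)$ of rank at most $r$, and compressed variables of the same fixed cardinality, it is
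\[
\sqrt{\frac rN}+\varphi_{\alpha_X}\Big(\frac{|X|}{N}\Big)+\varphi_{\alpha_Y}\Big(\frac{|Y|}{N}\Big),
\qquad \varphi_\alpha(z)=\frac{z\log^2(2+\alpha^3/z)}{\alpha+z^{1/3}},
\]
where $\alpha_X,\alpha_Y\in[0,1]$ interpolate between the deterministic and the usual bottleneck. Minimizing the plug-in loss attains this rate without knowledge of $r$. The alphabet sizes thus enter as $z^{2/3}$ for the deterministic bottleneck and as $z\log^2(1/z)$ for the usual one, while uniform convergence cannot give better than $z^{1/2}$. Compressing the two variables independently has the same optimal rate. The advantage of simultaneous compression appears instead when the number of labels grows: the plug-in error can then be smaller by a factor of this number, up to logarithms.

\section{Introduction}

Many experiments record two large-dimensional variables, $X$ and $Y$, and seek small descriptions, $T_X$ and $T_Y$, that capture the dependence between them. One can compress each variable separately, with the other as the supervision signal, as in the Information Bottleneck (IB) \citep{tishby} and its generalized version (GIB) \citep{strouse}. Or one can compress both at once, as in the Symmetric Information Bottleneck (SIB) \citep{slonim} and its generalized version (GSIB) \citep{martini}. Since samples are usually scarce, it matters how many of them each approach needs.

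\citet{martini} studied this question through the error of the plug-in estimate of the loss, building on \citet{shamir} and \citet{still}. Their bound for the GSIB does not involve the cardinalities $|X|$ and $|Y|$, while their bound for two GIBs does, and they concluded that the GSIB is more data efficient. Two things were left open. First, the bounds hold for each pair of encoders separately, so they do not cover the encoders that an algorithm selects after seeing the data. Second, they are not accompanied by lower bounds.

The standard way to cover learned encoders is uniform convergence. \citet{shamir} derived such bounds for the IB, and \citet{seldin} derived PAC-Bayesian bounds for co-clustering, which are the closest earlier results for the symmetric problem. For a fixed number of labels, and in the worst case, these bounds decay like the square root of the alphabet size over the sample size, up to logarithms. No bound that treats all encoders alike can decay faster, even for a distribution of rank one.

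Here we show that learning is faster than this, and we determine how fast it can be. We prove an error bound that holds for all encoders at once and tightens as the encoders approach the optimum, and we prove a lower bound that matches it for every algorithm. Bounds of this localized form are familiar in learning theory \citep{bartlett,massart}. In classification and in quantization they are obtained by \emph{assuming} a margin condition, which says that few inputs lie near a decision boundary \citep{mammen,levrard}. Our main observation is that the bottleneck losses satisfy a condition of this kind for \emph{every} distribution. Entropy is strictly concave, so if many inputs were nearly indifferent between two labels, moving them together would lower the loss.

\section{Background: Bottleneck Losses and Their Estimation}

\subsection{The Generalized Information Bottleneck and Its Symmetric Version}

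All variables take finitely many values, and logarithms are natural. The encoders are conditional distributions $u(t|x)$ of $T_X$ given $X$, and $v(s|y)$ of $T_Y$ given $Y$, on label sets of given sizes. For $\alpha_X,\alpha_Y\in[0,1]$ and $\beta\ge1$, the GSIB loss is
\begin{equation}
L_{\rm GSIB}=H(T_X)-\alpha_XH(T_X|X)+H(T_Y)-\alpha_YH(T_Y|Y)-\beta I(T_X;T_Y).
\end{equation}
The SIB has $\alpha_X=\alpha_Y=1$, and the Deterministic SIB (DSIB) has $\alpha_X=\alpha_Y=0$. Two GIBs have the combined loss $L_{\rm GIB}=L_X(u)+L_Y(v)$, where
\begin{equation}
L_X=H(T_X)-\alpha_XH(T_X|X)-\beta I(T_X;Y),
\end{equation}
and $L_Y$ is defined symmetrically. The data processing inequality gives
\begin{equation}
L_{\rm GSIB}\ge(2-\beta)I(T_X;T_Y),\qquad L_X\ge(1-\beta)I(T_X;Y).
\label{dpi}
\end{equation}
In particular, constant encoders solve the GSIB unless $\beta>2$.

We write $K=\max(|T_X|,|T_Y|)\ge2$ and $M=|X|+|Y|$, and we let $r$ be the rank of the matrix $p(x,y)$. Always $r\le\min(|X|,|Y|)$. If $X$ and $Y$ are independent given a latent variable, then $r$ is at most the cardinality of that variable.

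\subsection{Fixed Encoders and Learned Encoders}

A hat marks a quantity computed from the empirical distribution $\hat p$ of $N$ independent samples. For fixed encoders, the bound of \citet{martini} says that, with probability at least $1-\delta$,
\begin{equation}
|\hat L_{\rm GSIB}-L_{\rm GSIB}|=O\left(\beta|T_X||T_Y|\log N\sqrt{\frac{\log(2/\delta)}{N}}+\beta\frac{|T_X||T_Y|}{N}\right).
\label{old}
\end{equation}
Their bound for two GIBs has the bias term $\beta(|T_X||Y|+|T_Y||X|)/N$.

For learned encoders, the relevant quantity is the \emph{excess loss} $\Delta(u,v)=L(u,v)-\min L$. We will prove that, with probability at least $1-\delta$,
\begin{equation}
|\hat L(u,v)-L(u,v)|\le\tfrac12\Delta(u,v)+\varepsilon\qquad\text{for all $u,v$ simultaneously.}
\label{goal}
\end{equation}
Applying Eq.~(\ref{goal}) to a minimizer of $L$ and to a minimizer $(\hat u,\hat v)$ of $\hat L$ gives
\begin{equation}
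\Delta(\hat u,\hat v)\le4\varepsilon,\qquad|\hat L(\hat u,\hat v)-L(\hat u,\hat v)|\le3\varepsilon,\qquad|\min\hat L-\min L|\le\varepsilon.
\label{conseq}
\end{equation}
Thus $\varepsilon$ controls both the quality of the learned encoders and the accuracy of the loss reported for them.

\section{Results}

Our main result is a pair of matching bounds, expressed through the function
\begin{equation}
\varphi_\alpha(z)=\frac{z\log^2(2+\alpha^3/z)}{\alpha+z^{1/3}}.
\end{equation}
In both statements $L$ is either $L_{\rm GSIB}$ or $L_{\rm GIB}$, and the constants $c,C>0$ depend only on $K$ and $\beta$.

\medskip\noindent{\bf Upper bound.} \emph{For every distribution $p$, all $\alpha_X,\alpha_Y\in[0,1]$, $\beta\ge1$, $N\ge1$ and $\delta\in(0,1)$, Eq.~(\ref{goal}) holds with probability at least $1-\delta$ for}
\begin{equation}
\varepsilon=C\left[\sqrt{\frac{r+\log(2/\delta)}{N}}+\varphi_{\alpha_X}\Big(\frac{|X|}N\Big)+\varphi_{\alpha_Y}\Big(\frac{|Y|}N\Big)\right].
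\label{upper}
\end{equation}

\noindent{\bf Lower bound.} \emph{Let $|T_X|=|T_Y|=K$, $\beta>2$, $\alpha_X,\alpha_Y\in[0,1]$, and $2K\le r\le\min(|X|,|Y|)$. For every algorithm that produces encoders from $N$ samples, there is a distribution of rank at most $r$ for which, with probability at least $1/7$, its output has}
\begin{equation}
\Delta\ge c\,\min\left\{1,\ \sqrt{\frac rN}+\varphi_{\alpha_X}\Big(\frac{|X|}N\Big)+\varphi_{\alpha_Y}\Big(\frac{|Y|}N\Big)\right\}.
\label{lower}
\end{equation}

Taking $r=\min(|X|,|Y|)$ gives the optimal rate over all distributions. In the setting of the lower bound, Eq.~(\ref{conseq}) also shows that no other estimator of the loss satisfies Eq.~(\ref{goal}), at a fixed $\delta<1/7$, with an $\varepsilon$ of smaller order.

We derive the upper bound in two stages. First we show that encoders with a small excess loss are close to a low-dimensional family. Then we bound the fluctuations of each term of the loss, on this family and away from it. We keep track of $K$, so that we can afterwards compare simultaneous and independent compression. The lower bound is derived in Section~\ref{app:lower}.

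To treat the two losses together, we write $T=T_X$. For the GSIB we write $S=T_Y$ and assume, by symmetry, that $|X|\ge|Y|$. For two GIBs it suffices to treat $L_X$, since the errors and the excess losses of $L_X$ and $L_Y$ add. There we put $S=Y$ and freeze $v$ at the identity map. The joint distribution of $(T,S)$ is denoted by $q$, and $u_x=u(\cdot|x)$. Symbols of zero probability are discarded. The letter $C$ denotes an absolute constant until we say otherwise, and it may change from line to line.

\subsection{Encoders with a Small Excess Loss}
\label{sec:margin}

Consider any $(u,v)$, with excess loss $\Delta$. With $v$ held fixed, the loss is $H(T)+\beta H(S|T)-\alpha_XH(T|X)+L_0$, where $L_0$ does not depend on the first encoder. As in the usual iterative algorithm \citep{tishby}, we linearize the first two terms at $u$:
\begin{align}
c_t(x)&=-\log q(t)-\beta\sum_sp(s|x)\log q(s|t)\in[0,\infty],\label{cost}\\
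G(\tilde u)&=E\Big[\sum_t\tilde u(t|X)c_t(X)-\alpha_XH(\tilde u_X)\Big]+L_0.
\end{align}
Here $p(s|x)=\sum_yp(y|x)v(s|y)$, and $0\cdot\infty=0$. Then $G(u)=L(u,v)$. If $G(\tilde u)$ is finite and $(\tilde u,v)$ induces $\tilde q$, then, because $\beta\ge1$,
\begin{equation}
G(\tilde u)-L(\tilde u,v)=\KL(\tilde q_T\|q_T)+\beta\sum_t\tilde q(t)\KL\big(\tilde q(\cdot|t)\|q(\cdot|t)\big)\ge\KL(\tilde q\|q).
\label{linear}
\end{equation}

The function $G$ is minimized, separately for each $x$, by the update
\begin{equation}
u'(t|x)\propto\exp[-c_t(x)/\alpha_X].
\label{update}
\end{equation}
For $\alpha_X=0$ this means the uniform distribution on the labels of least cost. Let $u^A$ equal $u'$ on a set $A$ of inputs and $u$ elsewhere, and let $(u^A,v)$ induce $q^A$. By Eq.~(\ref{linear}), \emph{for every} $A$,
\begin{equation}
\big[G(u)-G(u^A)\big]+\KL(q^A\|q)\le L(u,v)-L(u^A,v)\le\Delta,
\label{key}
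\end{equation}
and both terms on the left are nonnegative.

Each of the two terms limits the distance $d(x)=\sum_t|u(t|x)-u'(t|x)|$. If $\alpha_X>0$, then $G(u)-G(u')=\alpha_XE\KL(u_X\|u'_X)$. Pinsker's inequality therefore gives
\begin{equation}
\alpha_XE\,d(X)^2\le2\Delta.
\label{pinsker}
\end{equation}
The second term is useful even when $\alpha_X=0$. The divergence dominates the squared Hellinger distance, so $(\sqrt{q^A(B)}-\sqrt{q(B)})^2\le\Delta$ for any set $B$ of pairs $(t,s)$. Hence
\begin{equation}
|q^A(B)-q(B)|\le2\sqrt{q(B)\Delta}+\Delta.
\label{hell}
\end{equation}
We apply this to the part of $B$ with first coordinate $t$, once with $A=\{x:u'(t|x)>u(t|x)\}$ and once with its complement. Adding, summing over $t$, and using the Cauchy--Schwarz inequality, we get
\begin{equation}
E\sum_{(t,s)\in B}|u(t|X)-u'(t|X)|\,v(s|Y)\le4\sqrt{Kq(B)\Delta}+2K\Delta.
\end{equation}
This is the margin condition announced in the Introduction. Together with Eq.~(\ref{pinsker}) and $d\le2$, it gives
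\begin{multline}
V_X(B)\equiv E\Big[d(X)\sum_{(t,s)\in B}|u(t|X)-u'(t|X)|\,v(s|Y)\Big]\\
\le C\min\Big\{\frac{\Delta}{\alpha_X},\ \sqrt{Kq(B)\Delta}+K\Delta\Big\},
\label{var}
\end{multline}
where the first entry is omitted if $\alpha_X=0$.

For the GSIB, we next update $v$ to $v'$ in the same way, starting from $(u',v)$, whose excess loss is at most $\Delta$. Let $q'$ and $q''$ be induced by $(u',v)$ and $(u',v')$. By Eq.~(\ref{hell}), both $q'(B)$ and $q''(B)$ are at most $C(q(B)+\Delta)$. So the analogous quantity $V_Y(B)$ obeys Eq.~(\ref{var}) with $\alpha_Y$ in place of $\alpha_X$. For the GIB we put $v'=v$ and $V_Y=0$.

The updated encoders have a simple form. The functions $x\mapsto E[f(Y)|X=x]$ form an $r$-dimensional space $\mathcal V_X$ that contains the constants. Let $\mathcal H_X$ be the finite set of maps $h(x)=\arg\max_t\theta_t(x)$, where $\theta_t\in\mathcal V_X$ and, at each $x$, the values $\theta_t(x)$ are distinct. Take any $\theta_t\in\mathcal V_X$ and independent standard Gumbel variables $g_t$. Then $h_g(x)=\arg\max_t[\theta_t(x)+g_t]$ lies in $\mathcal H_X$ almost surely. The Gumbel-max identities \citep{mcfadden} say that $P[h_g(x)=t]\propto e^{\theta_t(x)}$ and that the maximum has mean $\log\sum_te^{\theta_t(x)}+Eg_1$. Thus the encoder $u^\theta(t|x)\propto e^{\theta_t(x)}$ is a mixture of maps in $\mathcal H_X$, and
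\begin{equation}
H(u^\theta_x)=E\,g_{h_g(x)}-Eg_1.
\label{gumbel}
\end{equation}
The update $u'$ is a limit of such encoders. Indeed, capping the negative logarithms in Eq.~(\ref{cost}) at $J$ puts $c_t$ in $\mathcal V_X$; we then replace $\alpha_X$ by $\alpha_X+1/J$ and let $J\to\infty$. So $u'$ is also a mixture of maps in $\mathcal H_X$. We define $\mathcal V_Y$ and $\mathcal H_Y$ in the same way, except that for the GIB the set $\mathcal H_Y$ contains only the identity.

\subsection{Bounds on the Loss Functions}
\label{sec:bounds}

We will use the quantities
\begin{gather}
z_0=\frac{K(K+r)\log K+\log(2/\delta)}{N},\qquad\omega=\frac MN+z_0,\qquad\Lambda=\log\frac K\omega,\label{zzero}\\
z_X=\frac{|X|\log K+Kr\log(eM/r)}{N}+z_0,
\end{gather}
and the analogous $z_Y$. Since $Kr\log(eM/r)\le Kr\log K+M$, both $z_X$ and $z_Y$ are at most $C\omega\log K$. We always have $|\hat L-L|\le C\beta\log K$, which proves Eq.~(\ref{upper}) if $\omega>1$. So assume $\omega\le1$. Below we intersect a bounded number of events of probability at least $1-\delta$, none of which depends on the encoders. Rescaling $\delta$ to account for this changes only the constants.

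\paragraph{Reduction to probabilities of sets.}
Apart from $H(T_X|X)$ and $H(T_Y|Y)$, the loss consists of $(1-\beta)H(T)+\beta H(T|S)$, plus $H(S)$ for the GSIB. Each of these entropies is $H=E_q[-\log\rho]$, where $\rho(t,s)$ is $q(t)$, $q(t|s)$, or $q(s)$. By the chain rule for divergences,
\begin{equation}
\hat H-H=(E_{\hat q}-E_q)[-\log\rho]-D,\qquad0\le D\le\KL(\hat q\|q).
\label{decomp}
\end{equation}
The level sets $B_\xi=\{\rho<e^{-\xi}\}$ satisfy $q(B_\xi)\le Ke^{-\xi}$. We write $-\log\rho=\int_0^\Lambda\one_{B_\xi}\,d\xi+f$, where $f\ge0$ and $q(f>\xi)\le\omega e^{-\xi}$ for $\xi\ge0$. Then $E_qf\le\omega$. The variational formula for the divergence gives $E_{\hat q}f\le2\KL(\hat q\|q)+2\log E_qe^{f/2}$, and $E_qe^{f/2}\le1+\omega$. Therefore
\begin{equation}
|\hat H-H|\le\int_0^\Lambda|\hat q(B_\xi)-q(B_\xi)|\,d\xi+3\KL(\hat q\|q)+2\omega.
\label{layers}
\end{equation}

For a distribution $q$ on $J$ points and its empirical version, $E\exp[N\KL(\hat q\|q)/2]\le2^{J-1}$ \citep[Theorem I.3]{agrawal}. Every encoder is a mixture of deterministic ones, and the divergence is jointly convex. A union bound over the at most $K^M$ deterministic choices thus shows that, for all encoders,
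\begin{equation}
\KL(\hat q\|q)\le C(\omega\log K+b_0),\qquad b_0=\begin{cases}0&\text{for the GSIB,}\\|T_X||Y|/N&\text{for the GIB.}\end{cases}
\label{kl}
\end{equation}
This is the only place where our bounds for the two methods differ.

\paragraph{Fluctuations of the updated encoders.}
For the GSIB, call every set of pairs $(t,s)$ \emph{admissible}. For the GIB, call a set admissible if it equals $\{(t,y):f_t(y)<0\}$ for some $f_t\in\mathcal V_Y$. In both cases the $B_\xi$ are admissible, since for the GIB $q(t|y)=E[u(t|X)|Y=y]$.

A map in $\mathcal H_X$ is determined on $J\ge r$ inputs by the signs of at most $JK^2$ linear forms in at most $Kr$ parameters. By Sauer's lemma, it has at most $(eJK/r)^{Kr}$ possible restrictions to these inputs. Likewise, the admissible sets of the GIB have at most $(eJ/r)^{Kr}$ restrictions to $J$ values of $y$. Now consider the sets
\[
\{(x,y):(h(x),h'(y))\in B\},\qquad h\in\mathcal H_X,\quad h'\in\mathcal H_Y,\quad B\text{ admissible}.
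\]
They have at most $2^{K^2}(eJK/r)^{2Kr}$ traces on $J\ge r$ points, so their VC dimension is at most $CK(K+r)\log K$. We apply the inequality for VC classes from the Appendix, Eq.~(\ref{vc}). Its right side is concave in the probability of the set, so it extends to mixtures. For all admissible $B$, we obtain
\begin{equation}
|\hat q''(B)-q''(B)|\le C\big[q''(B)^{1/3}\sqrt{z_0}+z_0^{2/3}\big].
\label{lowdim}
\end{equation}

\paragraph{Fluctuations of the difference.}
Next we return from $(u',v')$ to $(u,v)$. Independently for all inputs, draw $h(x)=t$ with probability $|u(t|x)-u'(t|x)|/d(x)$, arbitrarily if $d(x)=0$, and draw $h'(y)$ from $v_y$. Let $a(x)$ be $d(x)$ times the sign of $u(h(x)|x)-u'(h(x)|x)$, and let $b(x,y)=\one\{(h(x),h'(y))\in B\}$. The average of $a(x)b(x,y)$ over these draws is
\[
\sum_{(t,s)\in B}[u(t|x)-u'(t|x)]\,v(s|y),
\]
and the average of $E[a(X)^2b(X,Y)]$ is $V_X(B)$. There are at most $K^{2|X|}2^{K^2}$ possible functions $b$ for the GSIB, and at most $K^{|X|}(e|Y|/r)^{Kr}$ for the GIB. Hence Eq.~(\ref{mult}) of the Appendix applies to $a/2$ with $z=Cz_X$. Averaging it with Jensen's inequality gives
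\begin{equation}
|(\hat q-q)(B)-(\hat q'-q')(B)|\le C\big[\sqrt{z_XV_X(B)}+z_X\big].
\label{diff}
\end{equation}
For the step from $(u',v)$ to $(u',v')$ we exchange the roles of $X$ and $Y$, and represent $u'$ by a random element of $\mathcal H_X$. Now there are at most $K^{|Y|}(eK|X|/r)^{Kr}2^{K^2}$ functions $b$. So Eq.~(\ref{diff}) holds for this step with $z_Y$ and $V_Y$. Adding the three contributions, we find
\begin{multline}
|\hat q(B)-q(B)|\le C\Big[\min\{1,q(B)+\Delta\}^{1/3}\sqrt{z_0}+z_0^{2/3}\\
+\sqrt{z_XV_X(B)}+\sqrt{z_YV_Y(B)}+\omega\log K\Big].
\label{sets}
\end{multline}

\paragraph{The conditional entropies.}
The error in $H(T_X|X)$ is $(\hat E-E)H(u_X)$. For $h\in\mathcal H_X$, Eq.~(\ref{vc}) gives $\sum_t|(\hat p-p)\{h(X)=t\}|\le C\sqrt{z_0}$. Since $E\max_t|g_t|\le C\log K$, Eq.~(\ref{gumbel}) and a passage to the limit yield $|(\hat E-E)H(u'_X)|\le C\sqrt{z_0}\log K$.

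Two distributions on $K$ points at total variation distance $\tau$ have entropies within $\tau\log(eK/\tau)$ of each other \citep{zhang}. This is at most $\tau\Lambda+\omega$, so $|H(u_x)-H(u'_x)|\le\Lambda d(x)+\omega$. We apply Eq.~(\ref{mult}) with $b=1$ and $a(x)=[H(u_x)-H(u'_x)]/\log K$, and then Eq.~(\ref{pinsker}). The result is
\begin{equation}
\alpha_X|\hat H(T_X|X)-H(T_X|X)|\le C\big[\sqrt{z_0}\log K+\Lambda\sqrt{\omega\Delta\log K}+\Lambda\omega\log K\big].
\label{cond}
\end{equation}
The term $H(T_Y|Y)$ of the GSIB obeys the same bound.

\paragraph{Combining the terms.}
Now let $C$ depend on $K$ and $\beta$. We insert Eq.~(\ref{sets}) into Eq.~(\ref{layers}) and use $q(B_\xi)\le Ke^{-\xi}$. In each use of Young's inequality below, the coefficient $c$ of $\Delta$ can be made as small as we wish by enlarging $C$. Because $\Lambda\le\log(K/z_0)$, the first two terms of Eq.~(\ref{sets}) integrate to at most
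\[
C\big[(1+\Lambda\Delta^{1/3})\sqrt{z_0}+\Lambda z_0^{2/3}\big]\le c\Delta+C\sqrt{z_0}.
\]
For each of the next two terms, we use the first bound in Eq.~(\ref{var}) when $\xi$ is below a cutoff $\xi_0\ge0$, and the second bound above it. Dropping the subscript $X$ or $Y$,
\begin{align}
\int_0^\Lambda\sqrt{zV(B_\xi)}\,d\xi&\le C\sqrt z\,\Big[\xi_0\sqrt{\Delta/\alpha}+\Delta^{1/4}e^{-\xi_0/4}+\Lambda\sqrt\Delta\Big]\nonumber\\
&\le c\Delta+C\Big[\frac{\xi_0^2z}{\alpha}+z^{2/3}e^{-\xi_0/3}+\Lambda^2z\Big].
\label{cut}
\end{align}
If $\alpha=0$, we take $\xi_0=0$ and omit the first term in each bracket.

Let $\psi_\alpha(z)$ be the infimum over $\xi_0$ of $\xi_0^2z/\alpha+z^{2/3}e^{-\xi_0/3}$. This function of $z$ is nondecreasing and concave, and it vanishes at zero, so it is subadditive. The choice $\xi_0=0$ gives $\psi_\alpha(z)\le z^{2/3}$. The choice $\xi_0=\max\{0,\log(\alpha^3/z)\}$ gives $\psi_\alpha\le C\varphi_\alpha$. Since $M\le N$,
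\[
\psi_{\alpha_X}(z_X)\le C\varphi_{\alpha_X}\Big(\frac{|X|}N\Big)+C\Big[\frac rN\log\frac{eN}r+z_0\Big]^{2/3}\le C\varphi_{\alpha_X}\Big(\frac{|X|}N\Big)+C\sqrt{z_0},
\]
and similarly for $Y$.

All remaining terms in Eqs.~(\ref{layers}), (\ref{kl}), (\ref{sets}) and (\ref{cond}), including $b_0\le K\omega$, are at most $c\Delta+C(\sqrt{z_0}+\Lambda^2\omega)$. For $z\le1$ and $\alpha\le1$ we have $z\log^2(K/z)\le C\varphi_\alpha(z)$, as one sees by treating $\alpha\ge z^{1/6}$ and $\alpha<z^{1/6}$ separately. Therefore
\[
\Lambda^2\omega\le C\big[\varphi_{\alpha_X}(|X|/N)+\varphi_{\alpha_Y}(|Y|/N)+\sqrt{z_0}\big].
\]
Choosing $c$ so that the multiples of $\Delta$ add up to at most $\Delta/2$ completes the proof of Eq.~(\ref{upper}).

\medskip
Three observations follow. First, the term $\Delta/2$ in Eq.~(\ref{goal}) cannot be dropped. Let $Y$ and $T_Y$ be constant, let $X$ be uniform with $|X|\le N$ divisible by four, and let $T_X$ indicate the quarter of the symbols that are rarest in the sample. Then $r=1$ and $L=H(T_X)$. The deficit $p-\hat p$ of the $j$ rarest symbols is concave in $j$, vanishes at both ends, and has maximum $\|\hat p-p\|_1/2$. So the rarest quarter has a deficit of at least $\|\hat p-p\|_1/8$. By Eq.~(\ref{lone}) of the Appendix, the mean of $L-\hat L$ is at least of order $\sqrt{|X|/N}$. Thus uniform convergence cannot give Eq.~(\ref{upper}).

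Second, the deterministic bottleneck is the harder one to learn. By Eqs.~(\ref{upper}) and (\ref{lower}), the number of samples needed for a small excess loss $\varepsilon$ is of order
\begin{equation}
\frac r{\varepsilon^2}+\frac{|X|+|Y|}{\varepsilon^{3/2}}\quad\text{for the DSIB},\qquad\frac r{\varepsilon^2}+\frac{|X|+|Y|}{\varepsilon}\log^2\frac1\varepsilon\quad\text{for the SIB}.
\end{equation}
This reverses the slight advantage that the DSIB has in the fixed-encoder bounds of \citet{martini}. The deterministic behavior persists until $\alpha_X$ reaches the order of $(|X|/N)^{1/3}$.

Third, when $\alpha_X,\alpha_Y>0$, the fast rate does not require an exactly low rank. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix $p(x,y)/\sqrt{p(x)p(y)}$, that is, the canonical correlations of $X$ and $Y$. In Section~\ref{app:robust} we show that, for $N\ge2$ and any $r\ge1$ with $\sigma_{r+1}\le c/\log N$, the GSIB satisfies Eq.~(\ref{goal}) with probability at least $1-\delta$ for
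\begin{equation}
\varepsilon=C\log^2N\left[\sqrt{\frac{r+\log(2/\delta)}N}+\frac{|X|+|Y|}N\right].
\label{robust}
\end{equation}
Here $c,C>0$ depend only on $K$, $\beta$, $\alpha_X$, and $\alpha_Y$.

\subsection{Simultaneous and Independent Compression}

For a fixed number of labels, Eqs.~(\ref{upper}) and (\ref{lower}) give the GSIB and two GIBs the same optimal rate. In particular, both need $N\gg|X|+|Y|$ in the worst case, although Eq.~(\ref{old}) does not involve the alphabet sizes. To see a difference, we must let $K$ grow.

Let $\alpha_X,\alpha_Y>0$ and $N\ge M$, and let the constants depend on $\alpha_X$, $\alpha_Y$, and $\beta$, but not on $K$. With only the first bound in Eq.~(\ref{var}), the right side of Eq.~(\ref{sets}) is at most $C[\sqrt{z_0}+\sqrt{\omega\Delta\log K}+\omega\log K]$. We integrate over $[0,\Lambda]$, add Eqs.~(\ref{kl}) and (\ref{cond}), and use Young's inequality and $\log K\le\Lambda\le\log(KN/M)$. This proves Eq.~(\ref{goal}) with
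\begin{align}
\varepsilon_{\rm GSIB}&=C\log^3\Big(\frac{KN}M\Big)\left[\sqrt{\frac{K(K+r)\log K+\log(2/\delta)}N}+\frac{|X|+|Y|}N\right],\label{kgsib}\\
\varepsilon_{\rm GIB}&=\varepsilon_{\rm GSIB}+C\,\frac{|T_X||Y|+|T_Y||X|}{N}.\label{kgib}
\end{align}
The case $\omega>1$ is again covered by the trivial bound.

The last term in Eq.~(\ref{kgib}) is really present. Let $X$ be uniform on $K=|T_X|=|T_Y|$ symbols. Let $Y=X$ with probability $1/2$, and otherwise let $Y$ be an independent uniform draw from $|Y|-K$ other symbols. Then $L_X=(1-\alpha_X)H(T_X|X)+(1-\beta/2)I(T_X;X)$, so $T_X=X$ is optimal for $\beta>2$. For this encoder,
\[
L_X-E\hat L_X=\beta E\sum_y\hat p(y)\KL\big(\hat p(\cdot|y)\|p(\cdot|y)\big)-(\beta-1)E\KL(\hat p_X\|p_X).
\]
The last expectation is at most the mean $\chi^2$ divergence, $(K-1)/N$. If $N\ge2K|Y|$, each of the $|Y|-K$ other symbols has a binomial count with mean at least $K$, so this count is at least $K$ with probability at least $1/2$. Given such a count, Pinsker's inequality and Eq.~(\ref{lone}) show that the symbol contributes at least $K/(20N)$ to the sum on average. Hence
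\begin{equation}
\min L_X-E\min\hat L_X\ge\frac{\beta K(|Y|-K-40)}{40N}.
\end{equation}
For example, take $K$ large, $|Y|\ge K^3\log K$, $N=2K|Y|$, and a fixed $\delta$. The estimated GIB optimum is then off by a constant on average. By Eq.~(\ref{kgsib}), the GSIB optimum estimated from the same data is off by only $O(\log^3K/K)$.

\section{Conclusion}

We extended the error bounds for the GSIB from fixed encoders to learned ones and showed that the resulting rate is optimal, jointly in the sample size, the two alphabet sizes, the rank, and the parameters $\alpha_X$ and $\alpha_Y$. The slow, square-root part of the error depends on the rank of the dependence between the variables. The alphabet sizes enter only through terms that decay faster. With a fixed number of labels, simultaneous and independent compression have the same optimal rate. With $K$ labels, the plug-in GSIB avoids a factor of $K$ in the alphabet-dependent error that the plug-in GIB must pay, up to logarithms.

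Our lower bound assumes $|T_X|=|T_Y|$ and $r\ge2K$, and we have not determined the optimal dependence on $K$ and $\beta$. The comparison for growing $K$ concerns the plug-in estimator only. We also have not addressed the computational cost of finding a global minimum of the empirical loss.

\section{Appendix}

\subsection{Appendix: Concentration Inequalities}

Constants in this section are absolute.

\paragraph{VC classes.}
We use the theorem of \citet{li}, in the form given by \citet[Theorem 2.11]{harpeled}. For a class of sets of VC dimension $D$ and $\nu,\eta,\delta'\in(0,1/2)$, if $N\ge C[D\log(1/\nu)+\log(1/\delta')]/(\nu\eta^2)$, then with probability at least $1-\delta'$ every set $F$ in the class has $|\hat p(F)-p(F)|\le\eta\max\{p(F),\nu\}$.

Suppose that $D+\log(2/\delta)\le CNz_0$. We claim that, with probability at least $1-\delta$, all sets in the class satisfy
\begin{equation}
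|\hat p(F)-p(F)|\le C\big[p(F)^{1/3}\sqrt{z_0}+z_0^{2/3}\big].
\label{vc}
\end{equation}
This is trivial unless $z_0$ is small. For each $j\ge2$ with $2^{-j}\ge\sqrt{z_0}$, apply the theorem with $\nu=2^{-j}$, $\delta'=2^{-j}\delta$, and $\eta=C\sqrt{j2^jz_0}$, which is below $1/2$ for small $z_0$. Given $F$, choose $\nu$ within a factor of four of $\max\{p(F),\sqrt{z_0}\}$. The error is then at most $C\sqrt{j\nu z_0}\le C\nu^{1/3}\sqrt{z_0}$, which proves the claim.

\paragraph{Products with a function of $x$.}
Let $\mathcal B$ be a finite set of $\{0,1\}$-valued functions of $(x,y)$, and let $Nz\ge|X|+\log|\mathcal B|+\log(2/\delta)$. Then, with probability at least $1-\delta$, for all $b\in\mathcal B$ and all functions $a(x)\in[-1,1]$,
\begin{equation}
|(\hat E-E)[ab]|\le C\big[\sqrt{zE[a^2b]}+z\big].
\label{mult}
\end{equation}
To prove this, fix $b$. The set $\{a:|a|\le1,\ E[a^2b]\le z\}$ is the unit ball of a norm on $\mathbb R^{|X|}$. It has a $1/2$-net of at most $5^{|X|}$ points in that norm, and the largest absolute value of a linear functional on the ball is at most twice that on the net. At each net point, Bernstein's inequality gives $|(\hat E-E)[ab]|\le Cz$, except with probability $2e^{-2Nz}$. A union bound over the nets and over $b$ proves Eq.~(\ref{mult}) on these balls. Any other $a$ is brought into the ball by the factor $\sqrt{z/E[a^2b]}$.

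\paragraph{Uniform distributions.}
For $n\ge J$ samples from the uniform distribution on $J\ge2$ points,
\begin{equation}
E\|\hat p-p\|_1\ge\sqrt{J/(10n)}.
\label{lone}
\end{equation}
Indeed, a centered count $Z$ has variance $\sigma^2\ge n/(2J)\ge1/2$, and $EZ^4\le3\sigma^4+\sigma^2\le5\sigma^4$. H\"older's inequality gives $E|Z|\ge\sigma/\sqrt5$, and we sum over the $J$ points.

\subsection{Appendix: Derivation of the Lower Bound}
\label{app:lower}

It suffices to prove Eq.~(\ref{lower}) for each of its three terms separately, and the two terms with $\varphi$ are symmetric. For two GIBs it suffices to bound the excess of $L_X$, since both excesses are nonnegative. We keep the notation $T$, $S$, $q$, with $v$ equal to the identity for the GIB, but we no longer assume $|X|\ge|Y|$. Constants depend only on $K$ and $\beta$. We use a small parameter $\nu$ and put $\ell=\log(1/\nu)$. The symbol $o(1)$ denotes a quantity that vanishes as $\nu\to0$, uniformly in everything except $K$ and $\beta$.

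\paragraph{Two families of distributions.}
We use $K$ \emph{anchor} symbols $i\in\{1,\dots,K\}$ and $R$ \emph{free} symbols $j$, the latter split into groups of $K$. Each free symbol has a hidden type $\theta_j\in\{1,\dots,K\}$. The types in a group are a uniformly random cyclic shift of $(1,\dots,K)$, independently across groups. A \emph{link} is a pair drawn as follows: $X$ is a uniform free symbol $j$, and $Y$ is the anchor $\theta_j$ with probability $\gamma\le1/2$, and a uniform anchor otherwise. The two families are mixtures with the following weights, where $0<\kappa\le2$ and $\kappa\ge\alpha_X$.
\begin{center}
\begin{tabular}{lcc}
\hline
Component&Family I&Family II\\\hline
Link&$\mu=\kappa\nu$&$\mu=\nu$\\
$X=Y$, a uniform anchor&$1-\nu-\mu$&$3/4$\\
$X$ and $Y$ independent uniform anchors&$\nu$&$0$\\
$X=Y$, a uniform free symbol&$0$&$1/4-\nu$\\\hline
\end{tabular}
\end{center}
In Family I, $Y$ takes only $K$ values, so the rank is at most $K$. In Family II the rank is at most $K+R$.

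\paragraph{The types cannot be learned.}
This step is a standard testing argument of Assouad's type \citep{tsybakov}. Given the output $u$ of the algorithm, let $\pi(i)$ be the first most likely label of the anchor $i$. Define the overlap $\Omega=R^{-1}\sum_ju(\pi(\theta_j)|j)$ if $\pi$ is a bijection, and $\Omega=0$ otherwise. Suppose that
\begin{equation}
N\mu\gamma^2K^2/R\le1/8.
\label{hard}
\end{equation}
Fix a group and the shifts of all the other groups. Let $p_0$ be the distribution in which the links of this group lead to uniform anchors. Bounding the divergence by $\chi^2$ gives $\KL(p\|p_0)\le(\mu K/R)(K-1)\gamma^2$. By Pinsker's inequality, the laws of the sample under $p$ and $p_0$ are within $1/4$ in total variation. Under $p_0$, the output is independent of the shift of the group, so the mean overlap on the group is at most $1/K$. Thus $E\Omega\le1/K+1/4\le3/4$. By Markov's inequality, there is a choice of the types for which
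\begin{equation}
P[\Omega\le7/8]\ge1/7.
\label{overlap}
\end{equation}
It remains to show that $\Omega\le7/8$ forces a large excess loss. The bounds we aim for are at most $\mu$, so we may assume $\Delta\le\mu\le2\nu$.

\paragraph{Structure of good encoders.}
Label each anchor by itself and each free symbol by its type. The resulting labels of $X$ and $Y$ are uniform, and they disagree with probability at most $3\nu$. By Fano's inequality, $\min L_{\rm GSIB}\le(2-\beta)\log K+C\nu\ell$ and $\min L_X\le(1-\beta)\log K+C\nu\ell$. By Eq.~(\ref{dpi}) and $\beta>2$, any encoders with $\Delta\le\mu$ therefore have $I(T;S)\ge\log K-\eta$, where $\eta=C\nu\ell$. Consequently,
\begin{equation}
q(t)=1/K+o(1),\qquad H(T|X)\le H(T|S)\le\eta.
\label{crude}
\end{equation}

The entropy of a distribution is at least one minus its largest probability. So there is a map $f$ with $P[T\ne f(S)]\le\eta$. For the GSIB, $f$ must be onto, hence a bijection. The event $X=Y=i$ has probability at least $3/(4K)$. Given this event, $T$ and $f(S)$ are independent and agree with probability $1-O(\eta)$, so both equal $\pi(i)$ with probability $1-O(\eta)$. Two anchors cannot share a label, since that label would have probability at least $3/(2K)-o(1)$. Hence $\pi$ is a bijection. After renaming the labels, we have $u(i|i),v(i|i)\ge1-C\eta$ and $f(i)=i$.

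In Family II, subtracting the anchors from Eq.~(\ref{crude}) gives
\begin{equation}
\frac1R\sum_ju(t|j)=\frac1K+o(1),\qquad\frac1R\sum_j\big[1-\max_tu(t|j)\big]\le4\eta.
\label{balance}
\end{equation}
For distinct $t,s\in\{1,\dots,K\}$ we now have $c\nu\le q(t,s)\le\eta$ and $q(s,s)\ge c$. The lower bound on $q(t,s)$ comes from the independent anchors in Family I, and from the links and Eq.~(\ref{balance}) in Family II. Thus
\begin{equation}
-\log q(t|s)=\ell\,\big[\one\{t\ne s\}+o(1)\big],\qquad t,s\in\{1,\dots,K\}.
\label{weights}
\end{equation}
In Family I the same holds for $-\log q(s|t)$, because both marginals are nearly uniform.

\paragraph{The rank term.}
Consider Family II. By Eq.~(\ref{balance}), the free symbols have, on average, nearly deterministic labels, and these labels are nearly balanced. The types are exactly balanced. So some permutation of the free rows of $u$ has overlap $1-o(1)$. Apply this permutation to the rows of $u$, and for the GSIB also to the rows of $v$. Write $\tilde u$ and $\tilde q$ for the results.

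The only term of the loss that can change is $\beta H(T|S)$. For the GIB, the columns of $q$ with a free $y$ are merely permuted, which leaves their contribution unchanged. For $s\in\{1,\dots,K\}$, and for both losses,
\[
\tilde q(t,s)-q(t,s)=\frac{\mu\gamma}R\sum_j\big[\tilde u(t|j)-u(t|j)\big]\,v(s|\theta_j).
\]
Entropy is at most cross-entropy, so Eq.~(\ref{weights}) shows that $H(T|S)$ changes by at most
\[
-\sum_{t,s\le K}\big[\tilde q(t,s)-q(t,s)\big]\log q(t|s)=-\mu\gamma\ell\,[1-\Omega-o(1)].
\]
Fix $\nu$ to be a sufficiently small constant. Then $\Omega\le7/8$ implies $\Delta\ge c\gamma$. Take $R$ to be the largest multiple of $K$ not exceeding $r-K$, so that $R\ge r/3$, and take $\gamma=\min\{1/2,\sqrt{R/(8K^2\nu N)}\}$. Then Eq.~(\ref{hard}) holds, and Eq.~(\ref{overlap}) gives $\Delta\ge c\min\{1,\sqrt{r/N}\}$ with probability at least $1/7$.

\paragraph{The alphabet term.}
Consider Family I. Here we need to show that the anchors create almost no preference among the labels.

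Keeping the free rows of $u$ fixed, minimize the loss over the anchor rows, subject to $u(i|i),v(i|i)\ge2/3$. For the GIB only $u$ is varied. This does not increase $\Delta$ or change $\Omega$, so we may work with the minimizer. The structure derived above applies to it, and the constraints ensure that no renaming of labels is needed. By Eq.~(\ref{weights}), the costs of Eq.~(\ref{cost}) satisfy
\[
c_t(i)-c_i(i)=\beta\ell\,[1+o(1)]\ge2\ell\qquad(t\ne i).
\]
Hence the updated row $u'_i$ is feasible, and it is the unique minimizer of its term in $G$, also when $\alpha_X=0$. The first inequality in Eq.~(\ref{key}), with $A=\{i\}$, now shows that $u_i=u'_i$. For the GSIB the same argument applies to the rows of $v$.

Define the \emph{asymmetry} of a $K\times K$ array as the largest change in an entry when one permutation is applied to both indices. Let $\zeta$ be the larger of the asymmetries of $u(t|i)$ and $v(s|i)$. Except for the links, which have weight $\mu$, the distribution $p$ is invariant under permutations of the anchors. So $q(t,s)$, $P[S=s|X=i]$, and $P[T=t|Y=i]$ have asymmetry at most $C(\zeta+\mu)$. All entries of $q$ are at least $c\nu$. Therefore the anchor costs, on either side, have asymmetry at most $C(\zeta+\mu)(\ell+1/\nu)\le C(\zeta+\mu)/\nu$.

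By Eq.~(\ref{update}), the anchor rows are determined by the cost differences, in a way that commutes with permutations. For $0<\alpha\le1$ and $y\ge2\ell\ge1$, the derivative of $e^{-y/\alpha}$ has absolute value at most $\nu^2$. For $\alpha=0$ the rows are point masses. We conclude that $\zeta\le C\nu^2(\zeta+\mu)/\nu$, and so $\zeta\le\mu$ for small $\nu$.

For a free symbol, $p(s|j)=(1-\gamma)K^{-1}\sum_iv(s|i)+\gamma v(s|\theta_j)$. Insert this into Eq.~(\ref{cost}). The first part, together with $-\log q(t)$, gives a contribution that does not depend on $j$ and varies with $t$ by at most $C\mu/\nu=C\kappa$. The second part is evaluated by Eq.~(\ref{weights}). Thus
\[
c_t(j)=\text{const}+O(\kappa)+\beta\gamma\ell\,\big[\one\{t\ne\theta_j\}+o(1)\big].
\]
Let $\tilde u$ label each free symbol by its type and agree with $u$ on the anchors. By Eq.~(\ref{linear}) and $\alpha_X\le\kappa$,
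\begin{equation}
\Delta\ge G(u)-G(\tilde u)\ge\mu\big\{\beta\gamma\ell\,[1-\Omega-o(1)]-C\kappa\big\},
\end{equation}
where $C$ does not depend on $\gamma$. Set $\gamma=C_1\kappa/\ell$ with a large constant $C_1\ge1$; then $\gamma\le1/2$ for small $\nu$. With this choice, $\Omega\le7/8$ implies $\Delta\ge\mu\kappa/2=\nu\kappa^2/2$.

It remains to choose the parameters. Let $z=|X|/N$, and let $R\ge|X|/3$ be the largest multiple of $K$ not exceeding $|X|-K$. For a large constant $C_2$, first suppose that $z\le C_2^{-3}$. Define $\kappa\le2$ and $\nu$ by
\begin{equation}
\kappa=\alpha_X+C_2z^{1/3},\qquad\frac{\nu}{\ell^2}=\frac{z}{24K^2C_1^2\kappa^3}.
\end{equation}
The second equation has a unique solution in $(0,1)$, and it guarantees Eq.~(\ref{hard}). Since $z/\kappa^3\le C_2^{-3}$, this solution is as small as we need once $C_2$ is large. Moreover, $3\ell\ge\ell+2\log\ell\ge\log(\kappa^3/z)\ge\log(2+\alpha_X^3/z)$. By Eq.~(\ref{overlap}), with probability at least $1/7$,
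\begin{equation}
\Delta\ge\frac{\nu\kappa^2}2\ge c\,\frac{z\ell^2}{\kappa}\ge c\,\varphi_{\alpha_X}(z).
\end{equation}
If $z>C_2^{-3}$, apply this bound with the larger sample size $\lceil C_2^3|X|\rceil$, for which $\varphi_{\alpha_X}$ is at least a constant. An algorithm is free to ignore samples, so $\Delta\ge c$ for the original $N$ as well. This completes the proof of Eq.~(\ref{lower}).

\subsection{Appendix: Distributions of Full Rank}
\label{app:robust}

Here we derive Eq.~(\ref{robust}), with constants depending on $K,\beta,\alpha_X,\alpha_Y$. We enumerate over the leading singular directions, an idea used for graphs of low threshold rank by \citet{arora}. We may assume $N\ge M+\log(2/\delta)$, since otherwise the trivial bound suffices.

We measure encoders by $\|u\|^2=E\sum_tu(t|X)^2$, and pairs $w=(u,v)$ by $\|w\|^2=\|u\|^2+\|v\|^2$. The operator $\Pi f=E[f(Y)|X]$ has singular values $\sigma_i$, and its adjoint is the conditional expectation given $Y$. Write $\Pi=\Pi_0+\Pi_1$, where $\Pi_0$ has rank at most $r$ and $\|\Pi_1\|=\sigma_{r+1}$.

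Given $w$, replace $q(t)$ and $q(s|t)$ in Eq.~(\ref{cost}) by their mixtures with the uniform distribution, with weight $1/N$ on the latter. (If $q(t)=0$, take $q(\cdot|t)$ uniform.) The costs become $W\Pi v$, where the matrix $W$ acts on labels and has entries in $[0,C\log N]$. The corresponding $G$ is still an upper bound on the loss, and $G(u)\le L(w)+C/N$. As in Eq.~(\ref{pinsker}), the update then obeys $\|u-u'\|^2\le C(\Delta+1/N)$. Do the same for $v$, also starting from $w$, with a matrix $W'$. Then $(u',v')=\Psi(w)$, where
\[
\Psi(\tilde u,\tilde v)=\Big({\rm softmax}\big(\theta-W\Pi_1\tilde v/\alpha_X\big),\ {\rm softmax}\big(\theta'-W'\Pi_1^*\tilde u/\alpha_Y\big)\Big),
\]
with $\theta=-W\Pi_0v/\alpha_X$ and $\theta'=-W'\Pi_0^*u/\alpha_Y$. The softmax is $1$-Lipschitz in the Euclidean norm. So if $\sigma_{r+1}\le c/\log N$ with $c$ small, $\Psi$ is a contraction of the space of encoder pairs with factor $1/2$.

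The parameter $(\theta,\theta',W,W')$ lies in a ball of radius $C\log N$ in a fixed space of dimension at most $Cr$, and $\Psi$ is $C$-Lipschitz in this parameter. Among the parameters that arise from some $w$, choose a $1/N$-net of size at most $N^{Cr}$. Let $\mathcal W$ be the set of fixed points of the corresponding maps; it does not depend on the sample. For any $w$, let $\Psi^\circ$ be the map at a nearest net point, and let $w^\circ\in\mathcal W$ be its fixed point. Then
\[
\|w-w^\circ\|\le2\|w-\Psi^\circ(w)\|\le C\sqrt{\Delta+1/N}.
\]

By Hoeffding's inequality and a union bound, at all points of $\mathcal W$ the errors in every $q(B)$, in $H(T_X|X)$, and in $H(T_Y|Y)$ are at most $C\sqrt{[r\log N+\log(2/\delta)]/N}$. We pass from $w^\circ$ to $w$ one encoder at a time, as in the derivations of Eqs.~(\ref{diff}) and (\ref{cond}). This time we allow all deterministic maps $h,h'$, so that Eq.~(\ref{mult}) applies with $z=C[M+\log(2/\delta)]/N$, and we bound each $V(B)$ by $C\|w-w^\circ\|^2$. The argument for Eq.~(\ref{kl}) gives $\KL(\hat q\|q)\le Cz$. Equation~(\ref{layers}) and the entropy continuity bound hold for any $\omega\in(0,1]$ with $\Lambda=\log(K/\omega)$, and we take $\omega=1/N$. Altogether,
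\[
|\hat L-L|\le C\log N\left[\sqrt{\frac{r\log N+\log(2/\delta)}N}+\sqrt{z\Delta}+z\right].
\]
Young's inequality applied to the middle term gives Eq.~(\ref{robust}).

\begin{thebibliography}{99}

\bibitem[Agrawal(2020)]{agrawal}
Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Transactions on Information Theory}, 66(10). arXiv:1904.02291.

\bibitem[Arora et~al.(2015)]{arora}
Arora, S., Barak, B., and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. \emph{Journal of the ACM}, 62(5).

\bibitem[Bartlett et~al.(2005)]{bartlett}
Bartlett, P.~L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. \emph{Annals of Statistics}, 33(4):1497--1537.

\bibitem[Har-Peled and Sharir(2011)]{harpeled}
Har-Peled, S. and Sharir, M. (2011). Relative $(p,\varepsilon)$-approximations in geometry. \emph{Discrete \& Computational Geometry}, 45(3):462--496. arXiv:0909.0717.

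\bibitem[Levrard(2015)]{levrard}
Levrard, C. (2015). Nonasymptotic bounds for vector quantization in Hilbert spaces. \emph{Annals of Statistics}, 43(2):592--619.

\bibitem[Li et~al.(2001)]{li}
Li, Y., Long, P.~M., and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62(3):516--527.

\bibitem[Mammen and Tsybakov(1999)]{mammen}
Mammen, E. and Tsybakov, A.~B. (1999). Smooth discrimination analysis. \emph{Annals of Statistics}, 27(6):1808--1829.

\bibitem[Martini and Nemenman(2023)]{martini}
Martini, K.~M. and Nemenman, I. (2023). Data efficiency, dimensionality reduction, and the generalized symmetric information bottleneck. arXiv:2309.05649.

\bibitem[Massart and N\'ed\'elec(2006)]{massart}
Massart, P. and N\'ed\'elec, \'E. (2006). Risk bounds for statistical learning. \emph{Annals of Statistics}, 34(5):2326--2366.

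\bibitem[McFadden(1974)]{mcfadden}
McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}, pages 105--142. Academic Press.

\bibitem[Seldin and Tishby(2010)]{seldin}
Seldin, Y. and Tishby, N. (2010). PAC-Bayesian analysis of co-clustering and beyond. \emph{Journal of Machine Learning Research}, 11:3595--3646.

\bibitem[Shamir et~al.(2010)]{shamir}
Shamir, O., Sabato, S., and Tishby, N. (2010). Learning and generalization with the information bottleneck. \emph{Theoretical Computer Science}, 411:2696--2711.

\bibitem[Slonim et~al.(2006)]{slonim}
Slonim, N., Friedman, N., and Tishby, N. (2006). Multivariate information bottleneck. \emph{Neural Computation}, 18(8):1739--1789.

\bibitem[Still and Bialek(2004)]{still}
Still, S. and Bialek, W. (2004). How many clusters? An information-theoretic perspective. \emph{Neural Computation}, 16(12):2483--2506.

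\bibitem[Strouse and Schwab(2017)]{strouse}
Strouse, D. and Schwab, D.~J. (2017). The deterministic information bottleneck. \emph{Neural Computation}, 29(6):1611--1630.

\bibitem[Tishby et~al.(2000)]{tishby}
Tishby, N., Pereira, F.~C., and Bialek, W. (2000). The information bottleneck method. arXiv:physics/0004057.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Zhang(2007)]{zhang}
Zhang, Z. (2007). Estimating mutual information via Kolmogorov distance. \emph{IEEE Transactions on Information Theory}, 53(9):3280--3282.

\end{thebibliography}
\end{document}
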